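# The Uncertainty Bellman Equation for Arbitrary Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how uncertainty about a Markov decision process propagates to the Q-values of a policy. The uncertainty Bellman equation (UBE) bounds their posterior variance by dynamic programming, but the original theorem and its refinements need an acyclic process with independent parameters. We remove both requirements. Our local uncertainty has three parts, two of which measure dependence and vanish under independence, and the constant in front of each part is optimal. The result contains the original theorem and sharpens it, for Dirichlet posteriors by a factor of the order of the number of successor states. It also covers cycles, shared parameters and model ensembles, where the best earlier equations can underestimate the variance by an unbounded factor. A second Bellman equation gives a two-sided estimate of the posterior standard deviation with an explicit second-order error.

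## 1 Introduction

We study a reinforcement learning agent that holds a Bayesian posterior over the rewards and transitions of a Markov decision process (MDP). To decide where to explore, the agent needs to know how uncertain its Q-values are. Bonuses that add up local standard deviations can be used with any prior (Sorg et al., 2010), but they treat all errors along a trajectory as if they had the same sign.

O'Donoghue et al. (2018) showed that local variances can be added instead. The solution of their *uncertainty Bellman equation* (UBE) bounds the posterior variance of the Q-values of any policy. Zhou et al. (2020) reduced the local term, and Luis et al. (2023a,b) found the local term that gives the variance exactly.

All of these results need the transition probabilities at a state to be independent of the values of its successors. This holds if the MDP is acyclic and its parameters are independent. Unrolling a cyclic MDP in time does not produce that situation, because the copies of a state share their parameters. Function approximation also couples the parameters. Luis et al. (2023a) note that the usual tabular and neural models violate the assumptions, and leave this unresolved.

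In this paper we prove a UBE for every posterior with bounded mean rewards. We split the uncertainty at each step according to what can be predicted from the successor values. The main idea is to propagate a *weighted* squared error, whose weight depends on the sampled value. The concavity of the weight pays for the predictable part, so the cost of dependence does not multiply from step to step.

Several earlier ideas are related. Using a specially constructed function to prove a sharp inequality is the method of Burkholder (1984). The approximate chain rule for Hellinger distance (Jayram, 2009; Foster et al., 2024) can be used to obtain one special case of our result, Corollary 1(b), with a larger constant, but it gains nothing from independence. Telescoping squared values to control variances is standard (Azar et al., 2013; Wang et al., 2024). Goo and Hong (2026) apply it to a difference of value functions to bound the regret of posterior sampling under correlated priors. We use that device in Section 5, for a different question: the variance of the Q-values under a given posterior.

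## 2 Problem formulation

We take finite state and action spaces, write $x=(s,a)$, and fix a policy $\pi$. We treat two settings together. In the *finite-horizon* setting there are $H$ steps, $\gamma=1$, the step is part of the state, and all values are zero at step $H+1$. In the *discounted* setting $\gamma\in(0,1)$, cycles are allowed, and $H=1/(1-\gamma)$.

The posterior is an arbitrary joint law of the mean rewards $\hat\mu_x$ and transition vectors $\hat P_x$. The symbols $\mathbf E$, $\operatorname{var}$ and $\operatorname{sd}$ refer to this law. The sampled values satisfy
$$\hat Q_x=\hat\mu_x+\gamma\hat P_x\hat V,\qquad \hat V(s)=\sum_a\pi_{sa}\hat Q_{sa}.$$
Let $\bar\mu=\mathbf E\hat\mu$ and $\bar P=\mathbf E\hat P$, and let $\bar Q,\bar V$ be the values of $\pi$ in this mean model. In general $\bar Q\ne\mathbf E\hat Q$.

The *successors* of $x$ are the states $s'$ with $\bar P_x(s')>0$. Almost surely $\hat P_x$ is supported on them, and sums over $s'$ range over them. Define
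$$(\mathcal Pf)_x=\sum_{s',a'}\bar P_x(s')\pi_{s'a'}f_{s'a'},\qquad D=\sum_{j\ge0}(\gamma\mathcal P)^j,$$
with $f=0$ at step $H+1$ in the finite-horizon setting.

We measure transition errors by the vector
$$\epsilon_x(s')=\big(\hat P_x(s')-\bar P_x(s')\big)\big/\sqrt{\bar P_x(s')}.$$
Its covariance matrix $C_x$ has eigenvalues $\lambda_{x,1}\ge\lambda_{x,2}\ge\cdots$, padded with zeros, and trace
$$\chi_x=\sum_{s'}\operatorname{var}\hat P_x(s')/\bar P_x(s').$$
For rewards in $[-R_{\max},R_{\max}]$, the local uncertainty of O'Donoghue et al. is $\operatorname{var}\hat\mu_x+Q_{\max}^2\chi_x$, where $Q_{\max}=HR_{\max}$.

For a function $f$ of the state, let $\sigma_x^2(f)$ be its variance under $\bar P_x$, and put
$$z_x(f)=(\hat P_x-\bar P_x)f/\sigma_x(f),$$
with $0/0=0$. When $\sigma_x(f)>0$, this is the inner product of $\epsilon_x$ with the unit vector $\sqrt{\bar P_x}\,(f-\bar P_xf)/\sigma_x(f)$. Hence $z_x(f)^2\le\|\epsilon_x\|^2$.

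## 3 The uncertainty Bellman equation under dependence

We first establish a one-step inequality and deduce Theorem 1, our main result. We then compare it with the earlier equations and show that its constants are optimal.

### 3.1 Bounding the posterior variance

We keep only one assumption from the original analysis.

**Assumption 1.** *All mean rewards lie in a known interval of length $R>0$.*

Put $\Delta=HR$. Then $\Delta=Q_{\max}$ for rewards in $[0,R_{\max}]$, and $\Delta=2Q_{\max}$ for rewards in $[-R_{\max},R_{\max}]$. We always have $\sigma_x(\hat V)\le\Delta/2$.

For each $x$, choose any sigma-algebra $\mathcal G_x$ that makes $\hat V(s')$ measurable for all successors $s'$. Define
$$
\begin{aligned}
\nu^{(1)}_x&=\mathbf E\operatorname{var}(\hat Q_x\mid\mathcal G_x),\\
\nu^{(2)}_x&=H\operatorname{var}\mathbf E(\hat\mu_x\mid\mathcal G_x),\\
\nu^{(3)}_x&=\gamma\Delta^2\,\mathbf E\big[\mathbf E(z_x(\hat V)\mid\mathcal G_x)^2\big].
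\end{aligned}
$$
The first term is the uncertainty left at $x$ once $\mathcal G_x$ is revealed. The other two measure how much $\mathcal G_x$ reveals about the reward and the transition at $x$. For positive weights with $\theta_1+\theta_2+\theta_3=1$, the *local uncertainty* is
$$\nu=\nu^{(1)}/\theta_1+\nu^{(2)}/\theta_2+\nu^{(3)}/\theta_3.$$

**Lemma 1.** *Under Assumption 1 there is a bounded function $U$ such that, pointwise,*
$$\mathbf E(\hat Q-\bar Q)^2\le U\le\nu+\gamma\mathcal PU.$$

*Proof.* The construction of $U$ is given in the appendix. ∎

**Theorem 1 (UBE for arbitrary posteriors).** *Under Assumption 1, for every posterior and every policy, the equation*
$$u=\nu+\gamma\mathcal Pu\tag{1}$$
*has a unique solution, and $\operatorname{var}\hat Q\le\mathbf E(\hat Q-\bar Q)^2\le u$ pointwise. If $u^{(i)}$ solves (1) with $\nu^{(i)}$ in place of $\nu$, then*
$$\sqrt{\mathbf E(\hat Q_x-\bar Q_x)^2}\le\sqrt{u^{(1)}_x}+\sqrt{u^{(2)}_x}+\sqrt{u^{(3)}_x}.\tag{2}$$

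*Proof.* The operator $\gamma\mathcal P$ is nilpotent in the finite-horizon setting and a contraction in the discounted setting. So $u=D\nu$ is the unique solution. Since $D$ has nonnegative entries, applying it to $U-\gamma\mathcal PU\le\nu$ gives $U\le u$. A variance is at most the mean squared error about any constant. Finally, $u_x=\sum_iu^{(i)}_x/\theta_i$, and the infimum over the weights is the square of the right side of (2). ∎

The theorem controls the error about $\bar Q$, so it also covers the bias from planning in the mean model. Call a local uncertainty $\nu$ *valid* if $D\nu\ge\mathbf E(\hat Q-\bar Q)^2$. The following explicit choices involve only moments of the model parameters.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If the horizon is finite and all the $\hat\mu_x$ and $\hat P_x$ are mutually independent, then $\operatorname{var}\hat\mu_x+\frac14\Delta^2\lambda_{x,1}$ is valid.*

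*(b) For every posterior and every $\theta\in(0,1)$, the choice $H\operatorname{var}\hat\mu_x/\theta+\gamma\Delta^2\chi_x/(1-\theta)$ is valid. If rewards are known, $\gamma\Delta^2\chi_x$ is valid.*

*(c) Suppose $\operatorname{var}\mathbf E(X\mid\mathcal G_x)\le\rho^2\operatorname{var}X$ whenever $X$ is $\hat\mu_x$ or an entry of $\hat P_x$. Then*
$$\nu^{(1)}_x\le\big(\operatorname{sd}\hat\mu_x+\tfrac12\gamma\Delta\sqrt{\chi_x}\big)^2,\qquad \nu^{(2)}_x\le\rho^2H\operatorname{var}\hat\mu_x,\qquad \nu^{(3)}_x\le\rho^2\gamma\Delta^2\chi_x.$$

*Proof.* A part that vanishes identically can be dropped by sending its weight to zero.

For (a), let the parameters of later steps generate $\mathcal G_x$. Then $\nu^{(2)}=\nu^{(3)}=0$ and $\nu^{(1)}_x=\operatorname{var}\hat\mu_x+\mathbf E[\sigma_x^2(\hat V)z_x(\hat V)^2]$. Independence gives $\mathbf E(z_x(\hat V)^2\mid\mathcal G_x)\le\lambda_{x,1}$.

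For (b), let all the parameters generate $\mathcal G_x$. Then $\nu^{(1)}=0$, and $\mathbf Ez_x(\hat V)^2\le\chi_x$.

For (c), the variable $\bar\mu_x+\gamma\bar P_x\hat V$ is $\mathcal G_x$-measurable, so
$$\nu^{(1)}_x\le\mathbf E\big(\hat\mu_x-\bar\mu_x+\gamma\sigma_x(\hat V)z_x(\hat V)\big)^2.$$
Minkowski's inequality gives the first bound. The second is immediate, and the third follows from $|\mathbf E(z_x(\hat V)\mid\mathcal G_x)|\le\|\mathbf E(\epsilon_x\mid\mathcal G_x)\|$. ∎

With $\Delta=2Q_{\max}$, part (a) is the theorem of O'Donoghue et al. with the trace of $C_x$ replaced by its largest eigenvalue. Part (b) shows that, for known rewards in $[0,R_{\max}]$, their equation holds *unchanged* under arbitrary dependence. Part (c) covers the cases in between: the extra terms in (2) are at most proportional to the correlation $\rho$.

### 3.2 Comparison to earlier uncertainty equations

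In the setting of Corollary 1(a), the identity of Luis et al. is exact and cannot be improved. Theorem 1 loses little there against the bound of Zhou et al., whose local term for Q-values is $\omega_x=\operatorname{var}\hat\mu_x+\operatorname{var}(\hat P_x\bar V)$. To see this, put $\lambda=\max_x\lambda_{x,1}$ and $\eta_x=\mathbf E\sigma_x^2(\hat V-\bar V)$. Independence gives $\mathbf E\hat V=\bar V$, and therefore
$$\nu^{(1)}\le\omega+\lambda\eta,\qquad \operatorname{var}\hat Q\le\nu^{(1)}-\eta+\mathcal P\operatorname{var}\hat Q.$$
The second inequality implies $D\eta\le u^{(1)}$, so the first gives $(1-\lambda)u^{(1)}\le D\omega$. For Dirichlet posteriors of total mass at least $n$, the loss is at most a factor $1+1/n$.

Under dependence the earlier equations fail. Consider a finite-horizon problem with one action and two states. The initial state pays $1$. At each step it moves, with the same unknown probability $\hat p$, to an absorbing state that pays $0$. Let $\hat p=0$ with probability $\delta$ and $\hat p=p$ otherwise, and put $\bar p=(1-\delta)p$. The initial value is $H$ in the first case and at most $1/p$ in the second. For $H\ge1/p$,
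$$\operatorname{var}\hat Q\ge\delta(1-\delta)(H-1/p)^2.\tag{3}$$

The mean model spends at most $1/\bar p$ steps in the paying state on average, and there $\chi_x\le\delta p/(1-\bar p)$. Corollary 1(b) therefore gives a solution with
$$u\le\frac{\delta H^2}{(1-\delta)(1-\bar p)}.\tag{4}$$
The ratio of the right sides of (3) and (4) tends to one as $H\to\infty$ and then $p,\delta\to0$. So the coefficient of $\sqrt{u^{(3)}}$ in (2) is optimal. The other two coefficients are also optimal. Equality holds in (2) with only the first term when $H=1$ and $\mathcal G_x$ is trivial. It holds with only the second on a deterministic chain with one shared unknown reward, when $\mathcal G_x$ reveals that reward.

In the two-state problem, the local terms of Zhou et al. and Luis et al. are both at most $\sigma_x^2(f)$, where $f$ is the mean value function. Whether we read $f$ as $\bar V$ or as $\mathbf E\hat V$, we have $0\le f\le\delta H+1/\bar p$. Their local terms are thus at most $\bar p(\delta H+1/\bar p)^2$ in the paying state and zero in the other, and their solutions are at most $(\delta H+1/\bar p)^2$. As $H\to\infty$, this is at most a fraction $\delta/(1-\delta)$ of the variance, and $\delta$ can be arbitrarily small.

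Finally, changing the rewards to $\pm1$ multiplies the variance by four and leaves the original UBE unchanged. That equation can therefore fail on an unrolled MDP by a factor approaching four. By Corollary 1(b), four is the worst possible factor for known rewards.

## 4 Bounding the local uncertainty

Corollary 1 uses one eigenvalue of $C_x$ under independence and all of them in general. The next lemma covers limited dependence, after which we turn to tabular, linear and neural models. Its proof adapts the absorbing-state argument of Agarwal et al. (2020).

**Lemma 2.** *Let $K$ be a set of $k$ state-action pairs. Suppose $\hat P_x$ is independent of the family $(\hat\mu_y,\hat P_y)_y$, where $y$ ranges over the pairs outside $K$ that are reachable from $x$ in one or more steps. Then*
$$\nu^{(3)}_x\le\gamma\Delta^2(\lambda_{x,1}+\dots+\lambda_{x,k+1}).$$

*Proof.* Start the sampled MDP at a successor $s'$ and stop it on first entering $K$. This gives
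$$\hat V(s')=f_0(s')+\sum_{y\in K}\hat Q_yf_y(s'),$$
where $f_0$ is the expected discounted reward before entry and $f_y$ is the discounted probability of entering at $y$. These $k+1$ functions are jointly independent of $\hat P_x$. Let $\Pi$ be the orthogonal projection onto the span of their images under $f\mapsto\sqrt{\bar P_x}(f-\bar P_xf)$. Then
$$\mathbf Ez_x(\hat V)^2\le\mathbf E\|\Pi\epsilon_x\|^2=\mathbf E\operatorname{tr}(\Pi C_x)\le\lambda_{x,1}+\dots+\lambda_{x,k+1},$$
because $\Pi$ has rank at most $k+1$. Conditional Jensen's inequality finishes the proof. ∎

**Tabular model.** If $\hat P_x$ is Dirichlet with total mass $n_x$, then
$$C_x=\big(I-\sqrt{\bar P_x}\sqrt{\bar P_x}^{\,T}\big)/(n_x+1).$$
Take a discounted MDP with known rewards, independent Dirichlet transitions and arbitrary cycles. Lemma 2 applies with $K=\{x\}$. With $\mathcal G_x$ as in Corollary 1(b), it shows that
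$$\nu_x=2\gamma\Delta^2/(n_x+1)$$
is valid. This local term has no factor for the number of successors or of returns to $x$, and it needs no minimum count.

**Linear model.** Let $\hat\mu_x=\varphi(x)^T\hat\beta$ and $\hat P_x(s')=\phi(x,s')^T\hat\beta$, where the shared parameter $\hat\beta$ has posterior covariance $\Sigma$. Corollary 1(b) applies with
$$\operatorname{var}\hat\mu_x=\varphi(x)^T\Sigma\varphi(x),\qquad \chi_x=\sum_{s'}\phi(x,s')^T\Sigma\phi(x,s')/\bar P_x(s').$$

**Neural network ensemble.** If the posterior is uniform on $M$ models, then $\hat P_x\le M\bar P_x$, so $\chi_x\le M-1$. Our proof uses finiteness of the state space only to write averages as sums and to know that $\nu$ is bounded. Corollary 1(b) thus also holds for ensembles on continuous spaces, with $\chi_x$ the average chi-square divergence of the members from their mixture.

For general posteriors, a constant fraction of the spectrum of $C_x$ is needed. Consider a tree with branching $S$, depth $\ell S$ and zero rewards. Each leaf leads to one of two absorbing states, which pay $1$ and $0$. With probability $1/2$, all transitions are uniform. Otherwise each internal node independently forbids one uniformly random child and is uniform on the rest. In that case the leaves that remain reachable lead surely to the paying state, and the other leaves stay uniform.

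At the root, $\operatorname{var}\hat Q/\Delta^2\to1/16$ as $H\to\infty$. By symmetry, an internal node has $S-1$ nonzero eigenvalues, each equal to $1/(2(S-1)^2)$. A leaf has $\chi_x\le\frac12(1-1/S)^{\ell S}\le\frac12e^{-\ell}$. The local uncertainty $c\Delta^2(\lambda_{x,1}+\dots+\lambda_{x,j})$ therefore gives
$$\frac{u}{\Delta^2}\le\frac c2\Big(\frac{\ell Sj}{(S-1)^2}+e^{-\ell}\Big).$$
For any constant $c$, choose $\ell$ with $ce^{-\ell}\le1/16$. Validity then forces $j\ge(S-1)^2/(16c\ell S)$.

## 5 Two-sided variance estimates

Theorem 1 is sharp in the worst case, but it may be loose for a particular posterior. We now bound the variance from both sides.

Let $\tilde Q,\tilde V$ be the values of $\pi$ in the model $(\hat\mu,\bar P)$, and define
$$\xi_x=\hat\mu_x-\bar\mu_x+\gamma(\hat P_x-\bar P_x)\tilde V,\qquad \Lambda=D\xi.$$
The covariance of $\Lambda$ is $D\operatorname{cov}(\xi)D^T$. For known rewards $\tilde V=\bar V$, and this is the classical first-order variance approximation (Mannor et al., 2007). We bound its error through
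$$\zeta_x=\max\{z_x(\hat V)^2,\ z_x(\hat V-\tilde V)^2\}\le\|\epsilon_x\|^2.$$

**Lemma 3.** *Under Assumption 1, almost surely $|\hat Q-\bar Q-\Lambda|\le5\gamma\Delta\,D\zeta$ pointwise.*

*Proof.* The argument is given in the appendix. ∎

**Theorem 2 (Two-sided estimate).** *Under Assumption 1, for every posterior and every policy, let $v$ solve*
$$v=5\gamma\Delta\,(\mathbf E\zeta^2)^{1/2}+\gamma\mathcal Pv.$$
*Then $|\operatorname{sd}\hat Q_x-\operatorname{sd}\Lambda_x|\le v_x$ for every $x$.*

*Proof.* The left side is at most the $L^2$ norm of $\hat Q_x-\bar Q_x-\Lambda_x$. Apply Lemma 3 and Minkowski's inequality. ∎

If the vectors $\epsilon_x$ have $L^4$ norm $O(n^{-1/2})$, then $v=O(1/n)$. The upper and lower bounds then have ratio tending to one whenever $\operatorname{sd}\Lambda_x$ is of order $n^{-1/2}$.

In the tabular model of Section 4, the error is again free of the number of states. Suppose the Dirichlet parameters on the successors are at least one, and write $n=n_x$. A fixed $f$ with $\bar P_xf=0$ and $\bar P_xf^2=1$ has $f^2\le n$. Writing the Dirichlet vector as normalized Gamma variables gives
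$$\mathbf Ez_x(f)^4=\frac{3n^2+6n\bar P_xf^4}{n(n+1)(n+2)(n+3)}\le\frac9{(n+1)^2}.$$
By the proof of Lemma 2, $\hat V$ and $\bar V$ lie in a space of dimension at most three that is independent of $\hat P_x$. Expanding the corresponding projection of $\epsilon_x$ in an orthonormal basis gives $(\mathbf E\zeta_x^2)^{1/2}\le9/(n_x+1)$.

## 6 Conclusion

We have shown that the uncertainty Bellman equation needs neither acyclicity nor independent parameters. Dependence adds two local terms with optimal constants, and the equation remains a linear recursion in the mean model. A second recursion bounds the error of the first-order variance estimate in both directions. Like the original theorem, these results concern a fixed policy, and they do not by themselves give a regret bound.

## Appendix

Both lemmas are invariant under a common shift and a positive rescaling of the rewards. We therefore assume that rewards lie in $[0,1/H]$, so that $\Delta=1$.

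### Proof of Lemma 1

Set $\tau_x=(H-h+1)/H$ for a pair at step $h$ in the finite-horizon setting, and $\tau_x=1$ in the discounted setting. In every model the Q-value at $x$ lies in $[0,\tau_x]$. All pairs that follow $x$ share one value $\tau'$, and $\tau_x=1/H+\gamma\tau'$.

Let $q(y)=y(2-y)$ and $\psi_\tau(y)=\theta_1+\theta_2\tau+\theta_3q(y)$. For $y,w\in[0,\tau]$, define
$$\Phi_\tau(y,w)=\frac{(y-w)_+^2}{\psi_\tau(y)}+\frac{(w-y)_+^2}{\psi_\tau(\tau-y)},\qquad U_x=\mathbf E\,\Phi_{\tau_x}(\hat Q_x,\bar Q_x).$$
Since $\theta_1\le\psi_\tau\le1$ on $[0,1]$, the function $U$ is bounded and $U\ge\mathbf E(\hat Q-\bar Q)^2$. It vanishes at terminal states. Also, $\Phi_\tau$ is invariant under the reflection $(y,w)\mapsto(\tau-y,\tau-w)$.

**Curvature of $\Phi$.** Fix $\tau$ and $w$. Put $c=\theta_1+\theta_2\tau$ and $F(y)=(y-w)^2/\psi_\tau(y)$. The quadratic $\psi_\tau$ has roots $r_-<0$ and $r_+>2$, and partial fractions give
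$$F(y)=-\frac1{\theta_3}+\frac{A_-}{y-r_-}+\frac{A_+}{r_+-y},\qquad A_\pm=\frac{(r_\pm-w)^2}{\theta_3(r_+-r_-)}\ge0.$$
So $F''$ is convex on $[w,1]$. At the endpoints,
$$F''(w)=\frac2{\psi_\tau(w)}\le\frac2c,\qquad F''(1)=\frac2{c+\theta_3}+\frac{2\theta_3(1-w)^2}{(c+\theta_3)^2}\le\frac2c,$$
where the last step uses $c(c+2\theta_3)\le(c+\theta_3)^2$. Hence $F''\le2/\theta_1$ on $[w,1]$. By reflection, $\Phi_\tau(\cdot,w)$ has second derivative at most $2/\theta_1$ on both sides of $w$, and it is continuously differentiable at $w$. Thus $y\mapsto\Phi_\tau(y,w)-y^2/\theta_1$ is concave on $[0,\tau]$.

**The unpredictable part.** Fix $x$, and write $\tau=\tau_x$, $w=\bar Q_x$ and $y=\mathbf E(\hat Q_x\mid\mathcal G_x)$. The concavity just proved and conditional Jensen's inequality give
$$U_x\le\nu^{(1)}_x/\theta_1+\mathbf E\,\Phi_\tau(y,w).\tag{5}$$

**The predictable part.** Introduce
$$b=\mathbf E(\hat\mu_x\mid\mathcal G_x)-\bar\mu_x,\qquad p=\mathbf E(\hat P_x\mid\mathcal G_x)\hat V,\qquad z=\mathbf E(z_x(\hat V)\mid\mathcal G_x),\qquad \sigma=\sigma_x(\hat V).$$
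Let $\langle\cdot\rangle$ denote the average over the next pair under $\bar P_x$ and $\pi$. The successor values are $\mathcal G_x$-measurable, so $y=\bar\mu_x+b+\gamma p$ and $p-\langle\hat Q\rangle=z\sigma$. Moreover $0\le p\le1$ and $\gamma p\le y\le1$. We claim that almost surely
$$\Phi_\tau(y,w)\le\frac{Hb^2}{\theta_2}+\frac{\gamma z^2}{\theta_3}+\gamma\big\langle\Phi_{\tau'}(\hat Q,\bar Q)\big\rangle.\tag{6}$$

Replacing each reward $\mu$ by $1/H-\mu$ reflects all the values and preserves both sides of (6). It therefore suffices to treat samples with $y\ge w$. The Bellman equations give
$$y-w=b+\gamma z\sigma+\gamma\langle\hat Q-\bar Q\rangle.\tag{7}$$
On $[0,1]$ the function $q$ is increasing and concave with $q(0)=0$, so $q(y)\ge q(\gamma p)\ge\gamma q(p)$. Expanding $q$ about $p$ gives
$$q(p)=\langle q(\hat Q)\rangle+2(1-p)z\sigma+\langle(\hat Q-p)^2\rangle,$$
and the last term is at least $\sigma^2$. Together with $\tau=1/H+\gamma\tau'$ and $\gamma\le1$, this yields
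$$\psi_\tau(y)\ge\frac{\theta_2}H+\gamma\theta_3\big(2(1-p)z\sigma+\sigma^2\big)+\gamma\langle\psi_{\tau'}(\hat Q)\rangle.\tag{8}$$

Put $t=(y-w)/\psi_\tau(y)$. Since $\psi_\tau(y)\ge\theta_3y$, we have $0\le\theta_3t\le1$. Substituting (7) and (8) into the identity $\Phi_\tau(y,w)=2t(y-w)-t^2\psi_\tau(y)$ gives
$$
\begin{aligned}
\Phi_\tau(y,w)\le{}&\big[2tb-\theta_2t^2/H\big]\\
&+\gamma\big[2zt\sigma\big(1-\theta_3t(1-p)\big)-\theta_3t^2\sigma^2\big]\\
&+\gamma\big\langle2t(\hat Q-\bar Q)-t^2\psi_{\tau'}(\hat Q)\big\rangle.
\end{aligned}
$$
The first bracket is at most $Hb^2/\theta_2$. The factor $1-\theta_3t(1-p)$ lies in $[0,1]$, so the second bracket is at most $2|z|t\sigma-\theta_3(t\sigma)^2\le z^2/\theta_3$. Because $t\ge0$, the quantity averaged in the last line is at most $(\hat Q-\bar Q)_+^2/\psi_{\tau'}(\hat Q)\le\Phi_{\tau'}(\hat Q,\bar Q)$. This proves (6).

Taking expectations in (6) and substituting into (5) gives $U\le\nu+\gamma\mathcal PU$. ∎

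### Proof of Lemma 3

Fix the sampled model and an initial pair $x$. Put $e=\hat Q-\tilde Q$, and for each pair $y$ put
$$m_y=(\hat P_y-\bar P_y)\hat V,\qquad r_y=(\hat P_y-\bar P_y)(\hat V-\tilde V).$$
Subtracting Bellman equations gives
$$e=\gamma m+\gamma\mathcal Pe,\qquad \hat Q-\bar Q-\Lambda=\gamma Dr.$$

Run $x_0=x,x_1,\dots$ under $\bar P$ and $\pi$. In the finite-horizon setting, set
$$Y_j=\sum_{i<j}\hat\mu_{x_i}+\hat Q_{x_j}-\tfrac12$$
up to and including the terminal step. In the discounted setting, stop the run with probability $1-\gamma$ at each step. Set $Y_j=\hat Q_{x_j}-\frac12$ while it continues, and $Y_{j+1}=H\hat\mu_{x_j}-\frac12$ if it stops from $x_j$. In both settings let $e_j=e_{x_j}$ during the run, with final value zero. Then $|Y_j|\le\frac12$ and $|e_j|\le1$.

Write $\mathbb S$ for the expected sum over the steps of the run, so that $\mathbb S[f_{x_j}]=(Df)_x$. All sums below are finite, since their terms are bounded and the run has finite expected length. Given the past, the increments $dY=Y_{j+1}-Y_j$ and $de=e_{j+1}-e_j$ both have mean $-\gamma m_{x_j}$. Their conditional second moments are at least $\gamma\sigma_{x_j}^2(\hat V)$ and $\gamma\sigma_{x_j}^2(\hat V-\tilde V)$, respectively. Define
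$$Z=\gamma(D\zeta)_x,\qquad A=\mathbb S[(de)^2],\qquad B=\mathbb S[e_j^2(dY)^2],\qquad J=\mathbb S[\gamma|e_jm_{x_j}|].$$
The definition of $\zeta$ and the Cauchy–Schwarz inequality give
$$|\gamma(Dr)_x|\le\sqrt{ZA},\qquad J\le\sqrt{ZB}.\tag{9}$$

The process $e_j^2$ is nonnegative and ends at zero. Summing its increments $2e_j\,de+(de)^2$ gives $A\le2J$.

The process $e_j^2Y_j^2$ is also nonnegative and ends at zero. Its increment equals
$$e_j^2(dY)^2+2e_j^2Y_j\,dY+2e_jY_j^2\,de+2e_j(Y_j+Y_{j+1})\,dY\,de+Y_{j+1}^2(de)^2.$$
We sum these increments. We take conditional means in the second and third terms, use Cauchy–Schwarz in the fourth, and drop the fifth. The result is
$$B\le\tfrac32J+2\sqrt{AB}.$$

By (9), $\sqrt B\le\frac32\sqrt Z+2\sqrt A$. Hence $A\le2\sqrt{ZB}\le3Z+4\sqrt{ZA}$, which implies $\sqrt A\le(2+\sqrt7)\sqrt Z\le5\sqrt Z$. The first inequality in (9) now gives $|\gamma(Dr)_x|\le5Z$. ∎
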